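# Metric Temporal Logic for Rough Gaussian Processes: Discretization, Decidability and Transitions at $H=1/k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Metric Temporal Logic (MTL) over continuous Gaussian processes that have the local structure of fractional Brownian motion, for every Hurst index $H\in(0,1)$. Formulas have polyhedral atoms and bounded intervals with rational endpoints, and the process starts off the hyperplanes that bound the atoms. Nesting, until operators and punctual intervals are unrestricted. We prove three results. First, one evaluation rule, independent of the process and of $H$, almost surely recovers the continuous-time truth value from the samples on every sufficiently fine grid. Second, whether a formula has positive probability is decidable. The answer depends on the process only through its starting regions and the integer $\lceil 1/H\rceil$, and the almost-sure theory changes exactly at $H=1/2,1/3,1/4,\dots$. Third, for fractional Brownian motion with rational $H$, the satisfaction probability is computable. The algorithmic statements are for rational input data. No Markov property is used. Some hypothesis on the process is necessary: we give an MTL formula whose set of continuous models is not Borel.

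## 1. Introduction

Continuous stochastic processes are the usual models of real-time systems driven by noise, and Metric Temporal Logic [Koy90] is a standard language for stating requirements on such systems. Ikeda, Yamagata and Kihara [IYK24] proved that the probability of satisfying an MTL formula is well defined on a complete probability space. They showed that evaluating the formula on finer and finer grids can give the wrong limit, already for Brownian motion. They obtained the right limit for a class of one-dimensional diffusions and for formulas with neither until nor nested temporal operators. This leaves a basic question. Can the truth value of a general formula be recovered from samples at all, and which features of the process does it depend on?

There are two obstacles. The first is that no rule works for all continuous paths, as we show in Section 4. The second appears when the noise is rougher than Brownian motion. Let $p$ mean $X=0$, and put
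$$\phi_k:=\Diamond_{(0,1)}\bigwedge_{j=0}^{k-1}\Diamond_{[j,j]}\,p .\tag{1.1}$$
The formula $\phi_2$ says that the planar path $(X_t,X_{t+1})$ hits the origin. It fails on a dense open set of continuous paths. Yet it has positive probability for fractional Brownian motion with $H<1/2$. Thus neither robustness margins nor weak convergence of an approximating process can determine its probability. Nested formulas can also ask how the path winds around the origin before, between and after its visits.

We answer the question for *processes of index $H$*, where $0<H<1$. These are the Gaussian processes whose Cameron–Martin space is the Sobolev space of order $H+\frac12$, apart from a condition at time $0$, and the processes with locally equivalent laws. Fractional Brownian motion, Ornstein–Uhlenbeck processes and Matérn processes of smoothness below one are examples. Throughout, intervals are bounded with rational endpoints, atoms are polyhedral, and the process starts off the hyperplanes bounding the atoms. Inputs to algorithms are rational. We prove the following.

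- **Discretization (Theorem 7.2).** Each formula has an explicit discrete semantics that almost surely agrees with the continuous one on all sufficiently fine grids. It does not depend on the process or on $H$, and it tolerates small numerical errors.
- **Almost-sure theory (Theorem 7.3).** Whether a formula has positive probability depends only on the formula, the regions in which the process can start, and
$$\kappa(H):=\max\{k\in\mathbb N;\ kH<1\}=\lceil 1/H\rceil-1 .$$
It is decidable from these data. Different values of $\kappa$ give different theories.
- **Computability (Theorem 7.4).** For fractional Brownian motion with rational $H$, an algorithm computes the probability of any such formula to any requested accuracy.

The first two results also hold for the diffusions of [IYK24].

All three follow from a description of the sample paths (Theorem 6.1). Whenever two or more independent boundary constraints are met at once, every possible finite pattern of nearby behaviour occurs immediately before and immediately afterwards. Almost surely this holds at *all* such times. A semigroup argument then shows that these infinitely complicated episodes look alike to a given formula, so a finite word determines its truth value.

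Section 2 discusses earlier work and Section 3 fixes the definitions. Section 4 gives the non-Borel event. Section 5 contains the deterministic part of the proof and Section 6 the probabilistic part. Section 7 derives the main theorems. The Gaussian estimates are proved in Appendix A.

## 2. Related Works

The closest work is [IYK24], which responds to discretization methods such as that of Fu and Topcu [FT15]. Furia and Rossi [FR10] relate discrete and continuous semantics for flat formulas on slowly varying signals. The robust semantics of Fainekos and Pappas [FP09] determines truth values when a positive margin is available. Chen et al. [CDKM11] approximate time-bounded MTL probabilities for continuous-time Markov chains, whose paths change finitely often in finite time.

Alur, Courcoubetis and Dill [ACD91] give finite criteria for almost-sure properties of probabilistic real-time systems with discrete events. Bahari Kordabad et al. [BMMS26] give complete certificates for almost-sure untimed properties of diffusions on an infinite horizon. For general formulas they remove infinite switching by adding hysteresis to the labels. We keep the original labels and allow timing constraints and non-Markov processes, but our horizon is bounded.

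Several tools are borrowed. Stacking unit time intervals is taken from Ouaknine, Rabinovich and Worrell [ORW09]. The calculus of first-order types is due to Läuchli and Leonard [LL66] and Shelah [She75]. The idea that recurrent words with the same factors are logically indistinguishable is known from automata theory [PS86, PP04]. Our local modification of paths is a multiscale form of the finite-energy method in percolation [BK89]. That fractional Brownian motion in $\mathbb R^k$ hits points exactly when $kH<1$ is known. Our proof of non-hitting follows Talagrand's covering method [Tal98]; see also [DMX17]. The Fourier treatment of occupation densities is classical [GH80].

## 3. Preliminaries

### 3.1. Processes of index $H$

Probability spaces are complete. Fix $H\in(0,1)$. Let $W(\mathbb R)$ be the Sobolev space of vector-valued functions with
$$\|h\|_W^2=\int(1+\lambda^2)^{H+1/2}|\hat h(\lambda)|^2\,d\lambda<\infty ,$$
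and let $W[a,b]$ be the space of their restrictions to $[a,b]$. It embeds continuously in the $H$-Hölder functions.

**Definition 3.1.** A continuous Gaussian process in $\mathbb R^d$ has *index $H$* if, for every $T$, its mean belongs to $W[0,T]$ and its Cameron–Martin space $\mathcal H_T$ on $[0,T]$ satisfies
$$\{h\in W[0,T];\ h(0)=0\}\subset\mathcal H_T\subset W[0,T].$$
A continuous process has index $H$ if its law on every $[0,T]$ is equivalent to that of such a Gaussian process.

These inclusions are continuous by the closed graph theorem. By Kolmogorov's criterion, the paths are locally Hölder of every order below $H$.

**Fact 3.2** ([Bog98, Chapters 2 and 3]). Let $y$ be a centered continuous Gaussian process on $[a,b]$ with Cameron–Martin space $\mathcal H$.

1. For a continuous linear functional $\mu$, the standard deviation of $\mu(y)$ is $\sup\{\mu(h);\ \|h\|_{\mathcal H}\le1\}$. The Cameron–Martin space of a continuous linear image of $y$ is the image of $\mathcal H$.
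2. There is a linear isometry $\zeta$ from $\mathcal H$ into the centered Gaussian variables such that, for Borel sets $A$,
$$\mathbb P(y\in A+h)=\mathbb E\big[1_A(y)\exp(-\zeta(h)-\tfrac12\|h\|_{\mathcal H}^2)\big].$$
In particular, translation by $h\in\mathcal H$ preserves null sets.
3. An event invariant under translation by a dense subspace of $\mathcal H$ has probability $0$ or $1$.
4. Among sup-norm balls of a given radius, the centered one has the largest probability.

**Fact 3.3** ([CDP15, Theorem 1(i)]). Let $Y_1,\dots,Y_n$ be centered, jointly Gaussian vectors. Suppose that $\operatorname{Var}\sum_j\mu_j(Y_j)\le p\sum_j\operatorname{Var}\mu_j(Y_j)$ for all linear functionals $\mu_j$. Then
$$\mathbb P(Y_j\in A_j\text{ for all }j)\le\prod_j\mathbb P(Y_j\in A_j)^{1/p}$$
for all Borel sets $A_j$.

Approximation by cylinder sets extends Fact 3.3 to continuous processes $Y_j$.

### 3.2. MTL and its semantics

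Formulas are given by $\phi::=p\mid\lnot\phi\mid\phi\wedge\phi\mid\phi\,\mathcal U_I\,\phi$. For a path $f:[0,\infty)\to\mathbb R^d$, the relation $f,t\models p$ means $f(t)\in B_p$. The Boolean connectives have their usual meaning, and
$$f,t\models\phi_1\mathcal U_I\phi_2\iff \exists t'\in t+I\ \big[\,f,t'\models\phi_2\ \text{ and }\ f,t''\models\phi_1\text{ for all }t''\in[t,t')\,\big].$$
We put $\Diamond_I\phi=\top\mathcal U_I\phi$ and $\Box_I\phi=\lnot\Diamond_I\lnot\phi$.

From now on, every $B_p$ is a finite Boolean combination of affine half-spaces. Their boundary hyperplanes are the *walls* of the formula. Every $I\subset[0,\infty)$ is bounded and has integer endpoints; it may be open, closed, half-open or a single point. Rational endpoints reduce to this case by a change of time unit, which preserves Definition 3.1. In statements about algorithms, the half-spaces have rational coefficients.

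**Assumption 3.4.** The process $X$ has index $H$, and almost surely $X_0$ lies on no wall of $\phi$.

### 3.3. Faces and the stacked path

A finite family of hyperplanes divides $\mathbb R^N$ into *faces*, the nonempty sets on which all the defining affine functions have prescribed signs in $\{-,0,+\}$. Faces of codimension $0$ are *chambers*. Write $F\le G$ if $F\subset\overline G$. If $F<G$, then $G$ has smaller codimension than $F$.

The *star* $\operatorname{St}F=\bigcup_{G\ge F}G$ is an intersection of open half-spaces, so it is open and convex. It meets the affine hull $\operatorname{aff}F$ exactly in $F$. If $F$ has codimension $k\ge1$, fix an affine surjection $\pi_F:\mathbb R^N\to\mathbb R^k$ with zero set $\operatorname{aff}F$. The hyperplanes containing $F$ descend to a family in $\mathbb R^k$ that has $\{0\}$ as a face. The map $\pi_F$ identifies the faces $G\ge F$ with the faces of that family, preserving the order.

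The horizon of a formula is the largest sum of right endpoints along a branch of its syntax tree. Fix an integer $m$ larger than the horizon of $\phi$, and put $N=dm$. The *stacked path* of $f$ is
$$x(t)=\big(f(t),f(t+1),\dots,f(t+m-1)\big)\in\mathbb R^N,\qquad 0\le t\le1 .$$
We use the walls of $\phi$ in each of the $m$ blocks. Let $\sigma_x(t)$ be the face containing $x(t)$.

**Lemma 3.5** (cf. [ORW09]). One can construct a first-order sentence $\Phi$ such that $f,0\models\phi$ if and only if the labelled order $([0,1),<,\sigma_x)$ satisfies $\Phi$.

*Proof.* The semantics of $\phi$ at time $0$ is a first-order statement about times in $[0,m)$. Write each time as $j+t$ with $0\le j<m$ and $t\in[0,1)$. Quantifiers over $j$ become finite disjunctions and conjunctions. An atom at time $j+t$ is determined by $\sigma_x(t)$. For fixed $j,j'$, both $j+t<j'+t'$ and $(j'+t')-(j+t)\in I$ are Boolean combinations of $t<t'$ and $t'<t$. ∎

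### 3.4. First-order types

The *type* of a linear order labelled by faces is its equivalence class under first-order sentences whose quantifier rank is at most that of $\Phi$. There are finitely many types. We write $\langle F\rangle$ for the type of one point labelled $F$.

**Fact 3.6** ([LL66, She75]; see also [Ros82]).

1. The type of an ordered sum depends only on the index order and the types of the summands. This defines the product $ee'$ and the infinite products $e^\omega=ee\cdots$ and $e^{-\omega}=\cdots ee$.
2. Suppose that the index order is dense without endpoints, that the summands have types $e_1,\dots,e_l$, and that each of these occurs densely. Then the type of the sum depends only on $\{e_1,\dots,e_l\}$. We denote it by $\operatorname{sh}(e_1,\dots,e_l)$.
3. Types have canonical finite codes for which all these operations are computable, and it is decidable whether a type satisfies $\Phi$. This holds uniformly in the alphabet and the rank.

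An open interval labelled $C$ has type $C^\circ:=\operatorname{sh}(\langle C\rangle)$.

## 4. Discretization on Arbitrary Paths: Counterexample

Let $p_\pm$ mean $\pm f\ge0$, and put
$$\theta:=\Box_{[0,1]}\big((p_+\mathcal U_{(0,1)}\top)\vee(p_-\mathcal U_{(0,1)}\top)\big).$$

**Proposition 4.1.** The set $\{f\in C[0,2];\ f,0\models\theta\}$ is not Borel. Hence no sequence of Borel functions of finitely many samples converges to the truth value of $\theta$ on every continuous path.

*Proof.* Index the gaps of the middle-third Cantor set by $\mathbb Q$, preserving order. For $A\subset\mathbb Q$, put
$$f_A(t)=(b-a)\sin\frac{2\pi(t-a)}{b-a}$$
on each gap $(a,b)$ with index in $A$, and $f_A=0$ elsewhere. The gap lengths tend to zero, so $A\mapsto f_A$ is continuous from $2^{\mathbb Q}$ to $C[0,2]$.

The formula fails exactly when $f_A$ takes both signs in every right neighbourhood of some $t\in[0,1]$. This happens exactly when $A$ contains an infinite decreasing sequence. The family of well-ordered subsets of $\mathbb Q$ is coanalytic-complete, and therefore not Borel [Kec95]. The last claim holds because pointwise limits of Borel functions are Borel. ∎

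## 5. Rich Signals and Their Finite Descriptions

This section is deterministic. A *signal* is a map $\sigma$ from an interval $[a,b]$, $a<b$, to faces, such that $\sigma(a)$ and $\sigma(b)$ are chambers and every $t$ has a neighbourhood on which $\sigma\ge\sigma(t)$. If $x$ is continuous and has its endpoints in chambers, then $\sigma_x$ is a signal. Let $\operatorname{tp}\sigma$ be the type of $([a,b),<,\sigma)$. Concatenating signals multiplies their types.

**Definition 5.1.** A *word* is a sequence $w=C_0F_1C_1\cdots F_\ell C_\ell$, $\ell\ge1$, where the $C_i$ are chambers and $F_i\le C_{i-1},C_i$. The $F_i$ may also be chambers. Words are concatenated by merging the common chamber.

A face-valued function $\sigma$ on $[a,b]$ *follows* $w$ if there are times $a=t_0<\dots<t_\ell=b$ such that $\sigma(t_i)=C_i$ and $F_i$ is the least value of $\sigma$ on $[t_{i-1},t_i]$. Here "least" means that $F_i$ is attained and all values are $\ge F_i$. The word *occurs* in an interval if $\sigma$ follows it on a closed subinterval.

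A word *refines* $w$ if it has the form $w_1\cdots w_\ell$, where $w_i$ runs from $C_{i-1}$ to $C_i$ and has least letter $F_i$.

A signal that follows a refinement of $w$ follows $w$. The faces met by a line segment between two chamber points form a word, taken to be $CCC$ if the segment stays in one chamber $C$.

If $F$ has codimension at least $2$, any two chambers above $F$ are joined by a word with all letters $>F$. Indeed, a generic segment between them lies in $\operatorname{St}F$ and misses $\operatorname{aff}F$.

**Definition 5.2.** A signal is *rich* if its chamber times are dense and the following hold whenever $F=\sigma(t)$ is not a chamber.

- (R1) The point $t$ is not isolated in $\sigma^{-1}(F)$.
- (R2) If $F$ has codimension $1$, both chambers above $F$ are attained in every neighbourhood of $t$.
- (R3) If $F$ has codimension at least $2$, every word with all letters $>F$ occurs in $(t-\varepsilon,t)$ and in $(t,t+\varepsilon)$, for every $\varepsilon>0$.

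A word is *decisive* if all rich signals that follow it have the same type.

Richness is preserved by concatenation, and by restriction to intervals whose endpoints are chamber times.

**Theorem 5.3.** Every rich signal follows a decisive word. Moreover, there is a map $\operatorname{val}$ from words to types, with $\operatorname{val}(ww')=\operatorname{val}(w)\operatorname{val}(w')$, that has the following properties.

1. For every $w$, some rich signal following $w$ has type $\operatorname{val}(w)$.
2. A word $w$ is decisive if and only if $\operatorname{val}$ is constant on its refinements. The constant is then the type of every rich signal following $w$.
3. The map $\operatorname{val}$ is computable, and decisiveness is decidable.

We need two lemmas.

**Lemma 5.4.** Every word is followed by some rich signal.

*Proof.* We use induction on the largest codimension of a letter. By concatenation it suffices to treat $CFC'$. If $F$ is a chamber, take a constant signal. Otherwise, give the label $F$ to a middle-third Cantor set placed in the interior of $[a,b]$.

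In codimension $1$, label the gaps of even and odd generations by the two chambers above $F$, and label the two outer intervals $C$ and $C'$.

In higher codimension, fill each gap with a $\mathbb Z$-indexed concatenation of rich signals with values $>F$, accumulating only at the ends of the gap. By induction and the connectivity noted above, we can arrange that every word with letters $>F$ occurs infinitely often in both directions. Fill the outer intervals in the same way with one-sided sequences, starting at $C$ and ending at $C'$ respectively. Every one-sided neighbourhood of a Cantor point contains a tail of one of these sequences, so (R3) holds. ∎

Every finite semigroup $S$ has an idempotent $e$ for which $eSe$ is a group with identity $e$. Any idempotent of the minimal ideal has this property [PP04].

**Lemma 5.5.** Let $S$ be a semigroup of types and $e$ such an idempotent. For all $s_1,s_2,\ldots\in S$,
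$$es_1es_2e\cdots=e^\omega,\qquad \cdots es_2es_1e=e^{-\omega}.$$

*Proof.* Since $e=ee$, the first product equals $g_1g_2\cdots$ with $g_i=es_ie$. The partial products take some value $g\in eSe$ infinitely often. Between two such positions the product is the identity $e$, so the whole product is $ge^\omega$. Some power of $g$ equals $e$. Hence $e^\omega=g^\omega=gg^\omega=ge^\omega$. The second identity is symmetric. ∎

*Proof of Theorem 5.3.* **Decisive words.** We use induction on the largest codimension $k$ of a value of the rich signal $\sigma$. If $k=0$, the signal is constant, and $CCC$ is decisive with type $\langle C\rangle C^\circ$.

Let $k\ge1$. The sets $\{\sigma\ge F\}$, for $F$ of codimension $k$, together with $\{\operatorname{codim}\sigma<k\}$ form an open cover of $[a,b]$. Cut $[a,b]$ at chamber times into pieces, each contained in one member of the cover. Concatenations of decisive words are decisive. By induction, it therefore suffices to treat a signal following $CFC'$ with $F$ of codimension $k$.

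The set $Z=\sigma^{-1}(F)$ is nonempty, compact and nowhere dense, and has no isolated points. Thus it is a Cantor set. The interval $(\min Z,\max Z)$ splits into the closures of the gaps of $Z$ and the points that are limits of $Z$ from both sides. These pieces form a dense order without endpoints, in which both kinds are dense.

Suppose $k=1$. Each gap is labelled by one of the two chambers $D_1,D_2$ above $F$. By (R2), applied at the two-sided limit points, both labels occur densely. Hence
$$\operatorname{tp}\sigma=\langle C\rangle C^\circ\,\langle F\rangle\operatorname{sh}\big(\langle F\rangle,\ \langle F\rangle D_1^\circ\langle F\rangle,\ \langle F\rangle D_2^\circ\langle F\rangle\big)\langle F\rangle\,(C')^\circ ,\tag{5.1}$$
and $CFC'$ is decisive.

Suppose $k\ge2$. Fix a chamber $D>F$. Let $S_F$ be the semigroup of types of rich signals from $D$ to $D$ with all values $>F$. Choose $e\in S_F$ as in Lemma 5.5, and choose one such signal of type $e$. By induction it follows a decisive word $w_e$, whose letters are $>F$.

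We claim that every rich signal following $w_e\cdot DFD\cdot w_e$ has type
$$\Gamma_F:=e^\omega\,\langle F\rangle\operatorname{sh}\big(\langle F\rangle,\ \langle F\rangle e^{-\omega}e^\omega\langle F\rangle\big)\langle F\rangle\,e^{-\omega}.\tag{5.2}$$
Its $F$-times again form a Cantor set. By (R3), disjoint occurrences of $w_e$ accumulate at the first $F$-time from the left. Each occurrence has type $e$, and the stretches between them have types in $S_F$. The signal also begins with $w_e$. By Lemma 5.5, the part before the first $F$-time has type $e^\omega$. Symmetrically, the part after the last $F$-time has type $e^{-\omega}$.

In each gap, occurrences of $w_e$ accumulate at both ends. Replacing one factor $e$ by $ee$ and using both identities of Lemma 5.5, we find that the gap has type $e^{-\omega}e^\omega$. This proves the claim.

By (R3), the given signal $\sigma$ contains an occurrence of $w_e$ inside $(a,\min Z)$ and another inside $(\max Z,b)$. From the start of the first to the end of the second it follows $w_e\cdot DFD\cdot w_e$. The induction hypothesis applies to the two remaining pieces. So $\sigma$ follows a decisive word.

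**The map $\operatorname{val}$.** We define it on $CFC'$ by induction on the codimension of $F$, and extend it multiplicatively. In codimensions $0$ and $1$, use the types found above. Otherwise fix words $w^-$ from $C$ to $D$ and $w^+$ from $D$ to $C'$, with letters $>F$, and put
$$\operatorname{val}(CFC'):=\operatorname{val}(w^-)\,\Gamma_F\,\operatorname{val}(w^+).$$
Property 1 follows by induction, using Lemma 5.4 for the word $w_e\cdot DFD\cdot w_e$.

If $w$ is decisive and $w'$ refines $w$, then $\operatorname{val}(w')$ is the type of a rich signal following $w$. So $\operatorname{val}$ is constant on refinements and has the stated value. Conversely, let a rich signal $\sigma$ follow $w$. Choose a decisive word for each of its $\ell$ pieces. Their concatenation $w'$ refines $w$, and $\operatorname{tp}\sigma=\operatorname{val}(w')$. This proves property 2.

By property 1 and the existence of decisive words,
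$$S_F=\{\operatorname{val}(w);\ w\text{ runs from }D\text{ to }D\text{ and has letters}>F\}.$$
This set involves only smaller codimensions. It is found by a search in the finite graph of pairs (chamber, type). Hence $e$, $\Gamma_F$ and $\operatorname{val}$ are computable. A similar search, recording whether $F_i$ has been used, finds all values of words from $C_{i-1}$ to $C_i$ with least letter $F_i$. By property 2, this decides whether $w$ is decisive. ∎

## 6. Proof of Richness

Let $x$ be the stacked path of $X$. Let $\mathcal C_0$ be the set of chambers of $\mathbb R^d$ that contain $X_0$ with positive probability. A word is *$\kappa$-admissible* if its letters have codimension at most $\kappa$ and its first and last letters have the form
$$D_0\times\dots\times D_{m-1}\quad\text{and}\quad D_1\times\dots\times D_m,\qquad D_0\in\mathcal C_0 .$$

A continuous path $g$ in $\mathbb R^k$ *dwells* at $z$ during a compact interval $U$ if
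$$\liminf_{\varepsilon\to0}\varepsilon^{-k}\operatorname{Leb}\{t\in U;\ |g(t)-z|<\varepsilon\}>0 .$$
Let $R(g,U)$ be the set of such $z$. It is a Borel subset of $g(U)$.

**Theorem 6.1.** Under Assumption 3.4, with $\kappa=\kappa(H)$, the following hold.

1. Almost surely, $\sigma_x$ is a rich signal whose values have codimension at most $\kappa$. Moreover, whenever $F=\sigma_x(t)$ is not a chamber, $\pi_Fx$ dwells at $0$ during every compact interval that has $t$ in its interior.
2. For every $\kappa$-admissible word $w$, the signal $\sigma_x$ follows $w$ with positive probability.

Dwelling is a Borel condition on the path. So is following a word. Indeed, the interior times $t_i$ may be taken rational, and for fixed times the condition is the intersection of an open and a closed set.

### 6.1. Windows

A *local process* is a centered continuous Gaussian process $y$ in $\mathbb R^k$, on an interval $[a,b]\subset(0,1)$, whose Cameron–Martin space $\mathcal H$ equals $W[a,b]$. By Fact 3.2, for every affine surjection $\pi:\mathbb R^N\to\mathbb R^k$, the law of $\pi x$ on $[a,b]$ is equivalent to that of a local process. Here we use that the intervals $[a+j,b+j]$ are disjoint and avoid $0$.

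Put $r_j=4^{-j}$. If $t$ lies in the *grid interval* $I_j(t)=[ir_j,(i+1)r_j)$, its *window* of level $j$ is
$$J_j(t):=[(i+2)r_j,(i+3)r_j]\subset(t+r_j,\,t+3r_j].$$
For fixed $t$, the windows are pairwise disjoint. For $J=[t_0,t_0+r]$ and $v\in C_c^\infty(0,1)$, put
$$f^J(u):=r^{-H}f(t_0+ru)\quad(0\le u\le1),\qquad v_J(t):=r^Hv\big((t-t_0)/r\big).$$
Thus $(f+v_J)^J=f^J+v$.

For $g\in C([0,1];\mathbb R^k)$, define
$$\mathcal E(g):=(2\pi)^{-k}\int_{\mathbb R^k}\Big|\int_0^1e^{i\lambda\cdot g(u)}\,du\Big|^2d\lambda .$$
This functional is lower semicontinuous and is unchanged by adding a constant to $g$. When it is finite, the occupation measure of $g$ has a density with squared $L^2$ norm $\mathcal E(g)$. The density for a subinterval $U$ is no larger and has integral $|U|$. Lebesgue differentiation and the Cauchy–Schwarz inequality give
$$\operatorname{Leb}R(g,U)\ge|U|^2/\mathcal E(g).\tag{6.1}$$

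**Lemma 6.2** (proved in Appendix A). Let $y$ be a local process in $\mathbb R^k$.

1. If $kH\ge1$, then almost surely $y$ has no zero in $(a,b)$.
2. If $kH<1$, then $\mathcal E(y^U)<\infty$ almost surely, for every compact interval $U\subset[a,b]$ of positive length.
3. Let $kH<1$ and $a<b'<b$. There is a compact set $K\subset C([0,1];\mathbb R^k)$, consisting of paths with nonzero endpoints and with $\sup_K\mathcal E<\infty$, that has the following property. For every bounded subset $V$ of a finite-dimensional subspace of $C_c^\infty((0,1);\mathbb R^k)$ there is $c>0$ such that, almost surely, every zero $t\in[a,b']$ of $y$ has infinitely many windows $J=J_j(t)$ satisfying
$$y^J\in K\quad\text{and}\quad\inf_{v\in V}\exp\big(-\zeta(v_J)-\tfrac12\|v_J\|_{\mathcal H}^2\big)\ge c.\tag{6.2}$$

In (6.2) we use Borel versions of $\zeta(v_J)$ that are linear in $v$ on the span of $V$.

### 6.2. Inserting a pattern

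Hitting a face of high codimension is not an open condition. To force such a hit, we average over a family of perturbations.

**Lemma 6.3.** Let $g_0$ and $\gamma$ be continuous paths from $[0,1]$ to a Euclidean space that agree at $0$ and at $1$. Let $0<u_1<\dots<u_\ell<1$, let $P_1,\dots,P_\ell$ be nonzero orthogonal projections, and let $\eta>0$. There are compact intervals $U_i\subset(u_i-\eta,u_i+\eta)\cap(0,1)$ of positive length, and a finite measure $\nu$ on a bounded finite-dimensional subset of $C_c^\infty(0,1)$, such that for every $g$ with $\|g-g_0\|_\infty<\eta$,
$$\nu\Big\{v;\ \|g+v-\gamma\|_\infty<5\eta,\ \ P_i\gamma(u_i)\in R\big(P_i(g+v),U_i\big)\text{ for all }i\Big\}\ \ge\ \prod_i\operatorname{Leb}R(P_ig,U_i).$$
Here $R$ and Lebesgue measure are taken in the range of $P_i$.

*Proof.* Choose $v_0\in C_c^\infty(0,1)$, constant near each $u_i$, with $\|g_0+v_0-\gamma\|_\infty<\eta$. Choose disjoint small intervals $U_i$ around $u_i$ on which $v_0$ is constant and $|\gamma-\gamma(u_i)|<\eta$. Choose $\chi_i\in C_c^\infty(0,1)$ with disjoint supports, $0\le\chi_i\le1$, and $\chi_i=1$ on $U_i$.

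Let $\nu$ be the image of Lebesgue measure under
$$(\alpha_1,\dots,\alpha_\ell)\mapsto v=v_0+\sum_i\chi_i\alpha_i,$$
where $\alpha_i$ ranges over the open ball of radius $3\eta$ in the range of $P_i$. Every such $v$ satisfies $\|g+v-\gamma\|_\infty<5\eta$. The $i$th dwelling condition is
$$\alpha_i\in P_i\gamma(u_i)-P_iv_0(u_i)-R(P_ig,U_i).$$
Since $R(P_ig,U_i)\subset P_ig(U_i)$, the set on the right lies in that ball. ∎

We apply this to polygons. Given a word $w=C_0F_1\cdots C_\ell$, choose a point in each letter and let $\gamma$ run linearly through these points, passing the point of $F_i$ at time $u_i$. The $i$th piece of $\gamma$ lies in the open set $\operatorname{St}F_i$. Hence, for small $\eta$,

> $(*)$ any path within $5\eta$ of $\gamma$ that meets $\operatorname{aff}F_i$ during $(u_i-\eta,u_i+\eta)$, for every $i$, follows $w$.

**Proposition 6.4.** Let $y$ be a local process in $\mathbb R^k$ with $kH<1$. Fix a finite family of linear hyperplanes that has $\{0\}$ as a face. Almost surely, every zero $t\in(a,b)$ of $y$ has the following properties.

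1. Every neighbourhood of $t$ contains infinitely many disjoint intervals during which $y$ dwells at $0$.
2. If $k\ge2$, every word in the nonzero faces occurs in every one-sided neighbourhood of $t$.

*Proof.* We treat both parts together.

- For part 1, fix rationals $q<b'$ in $(a,b)$. Let $\tau$ be the first zero in $[q,b']$, and let $A$ be the set of paths that dwell at $0$ during $[0,1]$.
- For part 2, fix a word $w$ and a rational $b'\in(a,b)$. Let $\tau$ be the last zero in $[a,b']$, and let $A$ be the set of paths on $[0,1]$ that have no zero and in which $w$ occurs.

We show that, almost surely on the event that $\tau$ exists,
$$y^{J_n(\tau)}\in A\quad\text{for infinitely many }n.\tag{6.3}$$

*Step 1: perturbations.* Take $K$ from Lemma 6.2 and let $g_0\in K$. Choose a path $\gamma$ with the same endpoints as $g_0$. For part 1, let it pass through $0$. For part 2, let it avoid $0$ and run through a polygon for $w$ on a middle interval. This is possible because $\mathbb R^k\setminus\{0\}$ is path connected and the stars of nonzero faces do not contain $0$.

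Apply Lemma 6.3 with all $P_i$ equal to the identity and with $\eta$ small. By (6.1), and by $(*)$ for part 2, the quantity $\nu\{v;\ g+v\in A\}$ is bounded below by a positive constant for $g\in K$ near $g_0$. Cover $K$ by finitely many such neighbourhoods and add the measures. We obtain a finite measure $\nu$ on a bounded finite-dimensional set $V$, and $c_0>0$, with
$$\nu\{v;\ g+v\in A\}\ge c_0\qquad\text{for all }g\in K.\tag{6.4}$$

*Step 2: comparison of probabilities.* We regard events as sets of paths. For large $n$, define the following subsets of $\{\tau\text{ exists}\}$:
$$E_n=\{y^{J_j(\tau)}\notin A\text{ for all }j>n\},\qquad E_n'=E_n\cap\{y^{J_n(\tau)}\in A\},$$
$$G_n=\{J_n(\tau)\text{ satisfies (6.2)}\}.$$
The sets $E_n$ increase, and the sets $E'_n$ are pairwise disjoint.

Fix a grid interval $I$ of level $n$, with window $J$, and fix $v\in V$. Put
$$B=E_n\cap G_n\cap\{\tau\in I\}\cap\{y^J+v\in A\}.$$
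Adding $v_J$ to a path in $B$ changes it only in $J$, which lies strictly to the right of $\tau$. This leaves $\tau$ unchanged. For part 1 the reason is that $\tau$ is a first zero. For part 2 the reason is that the new path has no zero in $J$. The path on the windows of higher level is also unchanged. Therefore
$$B+v_J\subset E_n'\cap\{\tau\in I\}.$$
By Fact 3.2(2) and (6.2), we get $\mathbb P(E'_n\cap\{\tau\in I\})\ge c\,\mathbb P(B)$. Integrate over $v$ using (6.4), and sum over $I$ and $n$. This gives
$$c\,c_0\sum_n\mathbb P(E_n\cap G_n)\le\nu(V)\sum_n\mathbb P(E'_n)\le\nu(V).$$
So almost surely only finitely many of the events $E_n\cap G_n$ occur. By Lemma 6.2, infinitely many $G_n$ occur when $\tau$ exists. Since the $E_n$ increase, they are all null. This is (6.3).

*Step 3: all zeros.* Almost surely (6.3) holds for all of the countably many choices above, and $y$ has no rational zero. Let $t\in(a,b)$ be a zero.

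For part 1, take $q<t<b'$ close to $t$. Then $\tau\in[q,t]$, and all but finitely many windows of $\tau$ lie in $(q,b')$.

For part 2, take $b'>t$ close to $t$. Then $\tau\in[t,b')$, and all but finitely many windows of $\tau$ lie in $(t,b')$. Left neighbourhoods follow by applying this to the time reversal of $y$, which is again a local process. ∎

### 6.3. Proof of Theorem 6.1

Both statements are invariant under equivalent changes of law, so we may assume that $X$ is Gaussian.

*Part 1.* For $t>0$ the vector $X_t$ is nondegenerate. With Assumption 3.4, this shows that almost surely every rational time in $[0,1]$ is a chamber time.

Let $F$ have codimension $k\ge1$, and consider $y=\pi_Fx$ on each rational interval $[a,b]\subset(0,1)$. If $k>\kappa$, Lemma 6.2(1) shows that $F$ is not visited. Suppose $k\le\kappa$. Near a visit to $F$ the path stays in $\operatorname{St}F$, where its face is determined by that of $y$. Proposition 6.4 therefore gives (R1), (R3) and the dwelling statement.

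If (R2) fails, then $k=1$ and $0$ is the maximum or the minimum of $y$ on some rational interval. The law of such an extremum has at most countably many atoms. Adding a constant to $y$ preserves null sets, so if $0$ were an atom, every real number would be one. Hence (R2) holds almost surely.

*Part 2.* Let $D_0,\dots,D_m$ describe the end letters of $w$. There is a countable family of smooth functions vanishing at $0$ such that, for every path, adding some member moves its values at $1,\dots,m$ into $D_1,\dots,D_m$. Since $D_0\in\mathcal C_0$, Fact 3.2(2) gives $\mathbb P(X_j\in D_j\text{ for }0\le j\le m)>0$.

Hence the support of the law of $x$ contains a path $g_0$ whose endpoints lie in the end letters of $w$. Let $\gamma$ be a polygon for $w$ with these endpoints, and choose $\eta$ as in $(*)$. For each $F_i$ that is not a chamber, let $P_i$ project onto the directions orthogonal to $F_i$. Take $U_i$ and $\nu$ from Lemma 6.3.

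Each $P_i$ has rank at most $\kappa$. By Lemma 6.2(2) and (6.1), all the sets $R(P_ix,U_i)$ have positive measure almost surely. Also $\mathbb P(\|x-g_0\|_\infty<\eta)>0$. By Lemma 6.3 and Fubini's theorem, there is a fixed $v\in C_c^\infty(0,1)$ such that $\sigma_{x+v}$ follows $w$ with positive probability.

This $v$ is the stacked path of a smooth function vanishing near the integers, and that function belongs to $\mathcal H_m$. So $x+v$ and $x$ have equivalent laws. ∎

## 7. Discretization, Decidability and Computability of MTL Formulas

### 7.1. Convergence result

The discrete semantics treats a close approach to a face as a visit. The map $\operatorname{val}$ then supplies the fine structure that the samples cannot show.

**Definition 7.1.** Let $n\ge2$ and $\varepsilon_n=1/\lceil\log_2n\rceil$. Start from the stacked samples $z_i=x(i/n)$, $0\le i\le n$. If $z_i$ lies on a hyperplane, move it by less than $1/n$ into a chamber, using a fixed Borel rule.

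- Let $C_i$ be the chamber of $z_i$.
- Among the faces $F$ with $z_i\in\operatorname{St}F$ and $\operatorname{dist}(z_i,F)\le\varepsilon_n$, let $F_i$ be one of largest codimension. Break ties by a fixed order.
- Let $w_i$ be the word of the segment from $z_{i-1}$ to $z_i$.

Put
$$w^{(n)}:=(C_0F_0C_0)\,w_1\,(C_1F_1C_1)\cdots w_n\,(C_nF_nC_n).$$
We write $X\models_n^*\phi$ if $\operatorname{val}(w^{(n)})$ satisfies $\Phi$.

Since $\operatorname{val}$ is multiplicative, this is decided by a finite automaton reading $w^{(n)}$.

**Theorem 7.2.** Let $\phi$ be a bounded formula with polyhedral atoms, as in Section 3.2, and let $X$ satisfy Assumption 3.4. Almost surely, for all sufficiently large $n$,
$$X\models_n^*\phi\iff X,0\models\phi .$$
In particular, $\mathbb P(X\models_n^*\phi)\to\mathbb P(X,0\models\phi)$. The same holds for approximate samples whose largest error is almost surely $o(1/\log n)$.

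*Proof.* By Theorems 6.1 and 5.3, almost surely $\sigma_x$ is rich and follows a decisive word $w=D_0G_1D_1\cdots G_\ell D_\ell$, at times $t_0<\dots<t_\ell$. By Hölder continuity, for large $n$,
$$|z_i-x(t)|\le\varepsilon_n\quad\text{whenever }|t-i/n|\le1/n.\tag{7.1}$$
We show that $w^{(n)}$ refines $w$ for large $n$.

Put $i_j=\lfloor nt_j\rfloor$. For large $n$ these indices increase strictly and $z_{i_j}\in D_j$. The compact set $x([t_{j-1},t_j])$ lies in the open set $\operatorname{St}G_j$. So, for large $n$ and $i_{j-1}\le i\le i_j$, the ball of radius $2\varepsilon_n$ around $z_i$ lies in $\operatorname{St}G_j$. Every candidate for $F_i$ then meets this star, and is therefore $\ge G_j$. By convexity, the letters of $w_i$ for $i_{j-1}<i\le i_j$ are also $\ge G_j$.

There is $t\in[t_{j-1},t_j]$ with $x(t)\in G_j$, and there is $i$ with $i_{j-1}<i\le i_j$ and $|t-i/n|\le1/n$. By (7.1), $G_j$ is a candidate for $F_i$. All other candidates have smaller codimension, so $F_i=G_j$.

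Cutting $w^{(n)}$ after the factors $C_{i_j}F_{i_j}C_{i_j}$, for $1\le j<\ell$, shows that it refines $w$. By Theorem 5.3(2), $\operatorname{val}(w^{(n)})=\operatorname{tp}\sigma_x$. Lemma 3.5 and dominated convergence finish the proof. ∎

### 7.2. The almost-sure theory

**Theorem 7.3.** Let $\phi$ and $X$ be as in Theorem 7.2, and put $\kappa=\kappa(H)$. Then
$$\mathbb P(X,0\models\phi)>0\iff\operatorname{val}(w)\text{ satisfies }\Phi\text{ for some }\kappa\text{-admissible word }w .$$
Consequently:

1. Positivity depends only on $(\phi,\mathcal C_0,\kappa)$, and it is preserved when $\kappa$ increases.
2. For rational half-spaces, it is decidable from $(\phi,\mathcal C_0,\kappa)$ whether the probability is $0$, is $1$, or lies strictly between.
3. For $d=1$ and $X_0\ne0$ almost surely, the formula $\phi_k$ of (1.1) has positive probability exactly when $H<1/k$. Thus the almost-sure theory changes at $H=1/2,1/3,\dots$ and nowhere else.

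*Proof.* Suppose that the probability is positive. By Theorem 6.1(1), some path that satisfies $\phi$ starts in a chamber of $\mathcal C_0$ and has a rich signal with values of codimension at most $\kappa$. A decisive word followed by this signal is $\kappa$-admissible, and its value satisfies $\Phi$.

Conversely, let $w$ be as on the right-hand side. Take a rich signal of type $\operatorname{val}(w)$ that follows $w$, and a decisive word $w'$ that this signal follows. The values of the signal lie above letters of $w$, so $w'$ is $\kappa$-admissible. By Theorem 6.1, with positive probability $\sigma_x$ is rich and follows $w'$. On this event $\operatorname{tp}\sigma_x=\operatorname{val}(w)$, so $\phi$ holds.

Statement 1 follows at once. The criterion is a reachability question in the finite graph of pairs (chamber, type). Applying it to $\phi$ and to $\lnot\phi$ gives statement 2.

The formula $\phi_k$ requires a visit to a face on which the first $k$ coordinates vanish. This is a null event if $k>\kappa$. If $k\le\kappa$, take $D\in\mathcal C_0$ and put $C=D^m$ and $F=\{0\}^k\times D^{m-k}$. The word $CFC$ is $\kappa$-admissible, and Theorem 6.1(2) gives statement 3. ∎

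### 7.3. Computing the probability

Theorem 7.2 does not say how large $n$ must be. To obtain certified bounds, we use local time to verify that a face has really been hit.

**Theorem 7.4.** Let $X=\xi+cB^H$, where $B^H$ is standard fractional Brownian motion in $\mathbb R^d$, the data $H\in(0,1)$ and $\xi$ are rational, and $c>0$ is computable. Let $\phi$ be a bounded formula with rational polyhedral atoms such that $\xi$ lies on no wall. There is an algorithm that, given these data and a rational $\delta>0$, computes $\mathbb P(X,0\models\phi)$ within $\delta$.

*Proof.* Call a real random variable *effective* if it can be approximated in probability, at a computable rate, by computable continuous functions of finitely many samples of $X$ at rational times. Finite minima and maxima of effective variables are effective. By the explicit Kolmogorov bound on the modulus of continuity, the minimum of a rational affine function of $x$ over a rational interval is effective.

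If $M$ is effective, the numbers $\mathbb E\min(1,lM^+)$, $l\in\mathbb N$, are computable by finite-dimensional Gaussian integration. They increase to $\mathbb P(M>0)$.

*Local times are effective.* Let $F$ have codimension $k$ with $1\le k\le\kappa$. Choose $\pi_F$ rational, and put $y=\pi_Fx$. For a compact rational interval $U\subset(0,1)$, put
$$L_\varepsilon=\int_U(2\pi\varepsilon^2)^{-k/2}e^{-|y(t)|^2/2\varepsilon^2}\,dt .$$
Then $\mathbb E[L_\varepsilon L_{\varepsilon'}]=\iint_{U^2}q_{\varepsilon,\varepsilon'}(t,t')\,dt\,dt'$. Here $q_{\varepsilon,\varepsilon'}(t,t')$ is the density at $0$ of $(y(t)+\varepsilon Z,\ y(t')+\varepsilon'Z')$, where $Z,Z'$ are standard normal vectors independent of each other and of $y$.

Consider the covariance matrix of $\big(x(t),\ |t-t'|^{-H}(x(t')-x(t))\big)$. It is positive definite for $t\ne t'$. By the covariance formula of $B^H$, as $t'\to t$ its lower diagonal block tends to $c^2\mathrm{Id}$ and its off-diagonal block tends to $0$, with explicit errors $O(|t-t'|^{\min(H,1-H)})$. So it extends to a computable, continuous, positive definite function on $U^2$. We can therefore compute a positive lower bound for its eigenvalues, and hence a constant $c'$ with
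$$q_{\varepsilon,\varepsilon'}(t,t')\le c'|t-t'|^{-kH}\qquad(0\le\varepsilon,\varepsilon'\le1).$$
Since $kH<1$, the double integral is a computable continuous function of $(\varepsilon,\varepsilon')\in[0,1]^2$. Thus $L_\varepsilon$ converges in $L^2$, at a computable rate, to an effective variable $L(F,U)$.

Almost surely, $L(F,U)>0$ implies that $y$ has a zero in $U$, since otherwise $L_\varepsilon\to0$. Conversely, if $y$ dwells at $0$ during $U$, then $\liminf L_\varepsilon>0$, so almost surely $L(F,U)>0$.

*Certificates.* A certificate consists of a decisive word $C_0F_1\cdots C_\ell$ with letters of codimension at most $\kappa$, rational times $0=t_0<\dots<t_\ell=1$, and a compact rational interval $U_i\subset(t_{i-1},t_i)$ for each $F_i$ that is not a chamber. Its event is given by the conditions
$$x(t_i)\in C_i,\qquad x([t_{i-1},t_i])\subset\operatorname{St}F_i,\qquad L(F_i,U_i)>0,$$
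for all applicable $i$. Certificates can be enumerated, by Theorem 5.3(3). Any finite union of their events has the form $\{M>0\}$ with $M$ effective.

On the event of a certificate, $\sigma_x$ almost surely is rich and follows the word, so the value of the word gives the truth value of $\phi$. By Theorems 5.3 and 6.1(1), almost every path belongs to the event of some certificate. Hence $\{X,0\models\phi\}$ is, up to a null set, the union of the events of those certificates whose value satisfies $\Phi$.

We can thus compute lower bounds that converge to $\mathbb P(X,0\models\phi)$. The remaining certificates do the same for $\lnot\phi$. The algorithm stops when the two lower bounds add up to more than $1-\delta$. ∎

### 7.4. Examples

**Fractional Brownian motion.** Its Cameron–Martin space consists of the real functions
$$h(t)=\int(e^{it\lambda}-1)\,|\lambda|^{-H-1/2}g(\lambda)\,d\lambda,\qquad g\in L^2 .$$
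The part with $|\lambda|<1$ is smooth, and the remainder belongs to $W(\mathbb R)$ up to a constant. Conversely, every $h\in W(\mathbb R)$ with $h(0)=0$ has this form. So $\xi+cB^H$ has index $H$.

For $d=1$, $H<1/2$ and bounded Borel $\beta$, the solution of $dX=\beta(X)\,dt+dB^H$ also has index $H$, by the Girsanov argument of [NO02].

**Stationary processes.** If the spectral density is comparable to $(1+|\lambda|)^{-1-2H}$, the Cameron–Martin space is $W(\mathbb R)$. This covers the Matérn processes of smoothness $H<1$, including the stationary Ornstein–Uhlenbeck process.

**The diffusions of [IYK24].** Let $dX=\beta(X)\,dt+\varsigma(X)\,dB$ in one dimension, where $B$ is Brownian motion, $\beta$ is bounded and Borel, and $\varsigma$ is positive and Lipschitz. Let $X_0=\xi$ lie on no wall.

The map $\Lambda(z)=\int_0^z dz'/\varsigma(z')$ is an increasing bijection of $\mathbb R$, and $\Lambda'$ and $\Lambda^{-1}$ are locally Lipschitz. By the Itô–Tanaka formula, $\Lambda(X)$ has unit diffusion coefficient and the locally bounded drift $(\beta/\varsigma-\varsigma'/2)\circ\Lambda^{-1}$. This drift is square integrable along every continuous path on $[0,T]$. So the law of $\Lambda(X)$ is equivalent to a Wiener measure [LS01, Theorem 7.7].

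The map $\Lambda$ carries walls to walls and preserves the order of faces. Theorem 6.1 therefore gives richness and positivity for the signal of $X$ itself, with $\kappa=1$. The paths of $X$ are locally Hölder. These are the only properties used in Theorems 7.2 and 7.3, so both hold for $X$. In particular, Definition 7.1 gives the correct limit for the counterexample in [IYK24, Section 5].

## 8. Conclusion

For a process of index $H$ started off the walls, a finite word almost surely determines the truth value of any bounded MTL formula with polyhedral atoms. This holds even when the event is nowhere dense in path space. Fine samples recover the truth value, and the words that can occur are determined by the starting chambers and $\lceil1/H\rceil$.

We have not proved a rate of convergence or a complexity bound. Unbounded intervals, curved boundaries and initial points on a wall are outside our theorems. Computability of the probability has been proved only for fractional Brownian motion.

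## Appendix A. Gaussian Estimates

We prove Lemma 6.2. Let $y$ be a local process. The norms of $\mathcal H$ and $W[a,b]$ are equivalent. The Sobolev embedding gives the upper bound in
$$\operatorname{Var}\big(\lambda\cdot(y(t)-y(t'))\big)\asymp|\lambda|^2|t-t'|^{2H},\tag{A.1}$$
and testing Fact 3.2(1) on a rescaled bump gives the lower bound.

Fix $b'<b$. We consider $t\in[a,b']$ and levels $j$ with $4r_j<b-b'$, and put
$$T_jh:=(h-h(t))^{J_j(t)}.$$
The constants implied by $\lesssim$ and $\asymp$ do not depend on $t$ or $j$.

**Lemma A.1.**

1. For $h\in\mathcal H$, we have $\sum_j\|T_jh\|_{W[0,1]}^2\lesssim\|h\|_{\mathcal H}^2$.
2. For each $j$, every $g\in W[0,1]$ equals $T_jh$ for some $h$ with $\|h\|_{\mathcal H}\lesssim\|g\|_{W[0,1]}$.
3. For fixed $v\in C_c^\infty(0,1)$, we have $\|\sum_j\alpha_jv_{J_j(t)}\|_{\mathcal H}^2\lesssim\sum_j\alpha_j^2$.

*Proof.* (1) Extend $h$ to $\mathbb R$ with comparable norm. Let $[g]_J^2$ denote
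$$\iint_{J^2}\frac{|g(u)-g(u')|^2}{|u-u'|^{2+2H}}\,du\,du',\qquad\int_J|g'|^2,\qquad\iint_{J^2}\frac{|g'(u)-g'(u')|^2}{|u-u'|^{2H}}\,du\,du'$$
for $H<\frac12$, $H=\frac12$ and $H>\frac12$ respectively. The standard description of Sobolev spaces on intervals gives $\|g\|_{W[0,1]}^2\lesssim\|g\|_\infty^2+[g]_{[0,1]}^2$.

By scaling, $[T_jh]_{[0,1]}=[h]_{J_j(t)}$. The windows are disjoint, so the squares of these seminorms sum to at most $[h]_{\mathbb R}^2\lesssim\|h\|_W^2$.

For the sup norms, write $h=\sum_{l\ge0}h_l$. Here $h_0$ has frequencies $|\lambda|<1$, and $h_l$ has frequencies $4^{l-1}\le|\lambda|<4^l$ for $l\ge1$. The Cauchy–Schwarz inequality gives
$$\|h_l\|_\infty\lesssim4^{-lH}\|h_l\|_W,\qquad\|h_l'\|_\infty\lesssim4^{l(1-H)}\|h_l\|_W .$$
Use the first bound for $l>j$ and the second for $l\le j$. Then
$$\|T_jh\|_\infty\lesssim\sum_l4^{-|j-l|\min(H,1-H)}\|h_l\|_W .$$
Young's inequality for sequences and $\sum_l\|h_l\|_W^2=\|h\|_W^2$ give the claim.

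(2) Extend $g$, with comparable norm, to a function supported in $[-1,2]$. If $J_j(t)=[t_0,t_0+r_j]$, put $h=r_j^Hg((\cdot-t_0)/r_j)$. This rescaling does not increase the norm of $W(\mathbb R)$. Also $h(t)=0$, because $t<t_0-r_j$.

(3) We have $|\widehat{v_J}(\lambda)|=|J|^{H+1}|\hat v(|J|\lambda)|$. For $j\le l$, it follows that
$$|\langle v_{J_j(t)},v_{J_l(t)}\rangle_W|\le(r_jr_l)^{H+1}\|\hat v\|_\infty\int(1+\lambda^2)^{H+1/2}|\hat v(r_j\lambda)|\,d\lambda\lesssim(r_l/r_j)^{H+1}.$$
The Gram matrix therefore has bounded absolute row sums. ∎

*Proof of Lemma 6.2(2).* By (A.1) and Tonelli's theorem,
$$\mathbb E\,\mathcal E(y^U)\lesssim\iint_{[0,1]^2}|u-u'|^{-kH}\,du\,du'<\infty,\tag{A.2}$$
uniformly in $U$. ∎

*Proof of Lemma 6.2(3).* Fix a deterministic $t$ and put $Y_j=T_jy$. Let $\|\cdot\|_*$ be the dual norm of $W[0,1]$. Fact 3.2(1) and Lemma A.1 give
$$\operatorname{Var}\mu(Y_j)\asymp\|\mu\|_*^2,\qquad\operatorname{Var}\sum_j\mu_j(Y_j)\lesssim\sum_j\|\mu_j\|_*^2 .$$
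So Fact 3.3 applies to the $Y_j$, with a constant $p$ that depends neither on $t$ nor on the number of windows.

The same bounds and Kolmogorov's criterion show that the laws of the $Y_j$ are uniformly tight. They also show that $Y_j(0)$ and $Y_j(1)$ have uniformly bounded densities. Together with (A.2), this gives $\delta>0$ and a compact set $K_0$ such that $\mathcal E$ is bounded on $K_0$, every $g\in K_0$ has $|g(0)|,|g(1)|\ge\delta$, and
$$\mathbb P(Y_j\notin K_0)\le2^{-40p}\qquad\text{for all }t\text{ and }j.$$
Let $K$ consist of the paths in $K_0$ translated by constants of norm at most $\delta/2$.

By Fact 3.3, the probability that $Y_j\notin K_0$ for more than $n/4$ of the indices $j\in[n,2n)$ is at most $2^n2^{-10n}$. Choose a representative in $[a,b']$ from each grid interval of level $4n$ that meets $[a,b']$. There are at most $2^{8n}$ representatives. By the Borel–Cantelli lemma, almost surely for large $n$, each representative has at most $n/4$ such indices.

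Let $t\in[a,b']$ be a zero and $t^*$ its representative. They have the same windows of levels $j<2n$. On such a window $J$, the paths $y^J$ and $(y-y(t^*))^J$ differ by a constant of norm
$$r_j^{-H}|y(t^*)-y(t)|=O\big(4^{2nH}4^{-3nH}\big),$$
by Hölder continuity of order $3H/4$. This tends to zero uniformly in $t$. Thus, for large $n$, every zero has $y^{J_j(t)}\in K$ for at least $3n/4$ of the indices $j\in[n,2n)$.

Now let $v^1,\dots,v^l$ be a basis of the span of $V$, and put $Q_J=\sum_i\zeta(v^i_J)^2$. For fixed $t$, Lemma A.1(3) shows that the Gaussian vector $\big(\zeta(v^i_{J_j(t)})\big)_{i\le l,\ n\le j<2n}$ has covariance bounded by a constant times the identity. So, for some $\alpha>0$ independent of $n$ and $t$,
$$\mathbb E\exp\Big(\alpha\sum_{n\le j<2n}Q_{J_j(t)}\Big)\le2^n .$$
Use Markov's inequality and the same union bound. For a sufficiently large constant $M$, almost surely for large $n$, the sum is at most $Mn$ for every $t\in[a,b']$. At least $3n/4$ of the indices then have $Q_{J_j(t)}\le4M$.

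The set $V$ is bounded, and so are the norms $\|v_J\|_{\mathcal H}$ for $v\in V$. Hence $Q_J\le4M$ implies the second condition of (6.2) with a fixed $c>0$. Both conditions therefore hold for at least $n/2$ of the indices in $[n,2n)$, for all large $n$. ∎

*Proof of Lemma 6.2(1).* For a grid interval $I\subset(a,b)$, put $\omega(I)=|I|^{-H}\operatorname{diam}y(I)$. By (A.1), the rescaled increments $(y-y(\inf I))^{\overline I}$ form a tight family, and every moment of $\omega(I)$ is bounded uniformly in $I$.

Fix $\eta>0$. Take a compact set that has probability at least $1/2$ for the whole family, and cover it by finitely many balls of radius $\eta/2$. Fact 3.2(4) then gives $\inf_I\mathbb P(\omega(I)\le\eta)>0$.

For fixed $t\in(a,b)$, the event $\{\liminf_j\omega(I_j(t))\le\eta\}$ thus has positive probability. It is invariant under adding smooth functions, since $H<1$. By Fact 3.2(3) it has probability one. Hence
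$$\liminf_j\omega(I_j(t))=0\quad\text{almost surely}.\tag{A.3}$$

Fix a grid interval $I_0\subset(a,b)$. Call a grid subinterval *slow* if $\omega\le\eta$. Let $\mathcal N_n$ be the set of subintervals of level $n$ that lie in no slow interval. The maximal slow intervals are disjoint, and $|I|^{kH}\le|I|$ because $kH\ge1$. Therefore
$$\operatorname{Leb}y(I_0)\lesssim\eta^k+\sum_{I\in\mathcal N_n}|I|\,\omega(I)^k .$$
By the Cauchy–Schwarz inequality, the expectation of the sum is at most a constant times
$$\int_{I_0}\mathbb P(I_n(t)\in\mathcal N_n)^{1/2}\,dt .$$
This tends to zero by (A.3). Letting $\eta\to0$ gives $\operatorname{Leb}y(I_0)=0$ almost surely.

By Fubini's theorem, $\mathbb P(z\in y(I_0))=0$ for almost every $z$. Constants belong to $\mathcal H$, so the same holds for $z=0$. Countably many grid intervals cover $(a,b)$. ∎
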